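# The number of Weyl chambers occupied by a Dunkl process: a product formula in large rank and a determinant in the freezing regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dunkl process jumps among the Weyl chambers of its root system. This paper asks over how many chambers it is spread at time $t$, as measured by the inverse collision probability of the chamber given the radial part. For type $A_{N-1}$, with $N\to\infty$ and $\beta N\to\infty$, the occupied fraction of the chambers is proved to be
$$\prod_{i=1}^N\Big(1-\frac{2x_i^2}{\beta Nt}\Big)_++o(1),$$
uniformly in $t$ and in the centered starting point $x$. No upper bound on the inverse temperature $\beta$ is needed. A similar product is obtained for type $B_N$ with Bessel index $0\le\nu=O(N)$. Both products vanish up to an explicit critical time. In type $A$, when the product stays away from zero, the limiting total variation profiles of the chamber are also determined. They involve a lognormal variable and an infinite product over semicircular variables. Finally, for every root system and every starting point $\sqrt\beta x$ off the walls, the collision probability is shown to converge as $\beta\to\infty$ to the determinant of a covariance matrix of the radial motion.

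## 1. Introduction

### 1.1 Motivation from interacting particle systems

Dyson's model and the Wishart and Laguerre processes describe particles with logarithmic repulsion. Their extensions to all $\beta>0$, the interacting Brownian motions and Bessel processes, are the radial parts of the Dunkl processes [21] of types $A$ and $B$. In the full Dunkl process the particles also exchange positions and, in type $B$, change sign. Its position can be written as
$$X_t=\rho_tY_t,$$
where the radial part $Y_t$ lies in a fixed Weyl chamber and $\rho_t$ belongs to the reflection group $W$.

Andraus [1] studied the steady state and the freezing limit of scaled Dunkl processes. In both regimes $\rho_t$ is uniform, so no trace of the jumps remains. The last chapter of [1] asks what role the jumps play in the relaxation and whether phase transitions occur out of equilibrium. It also suggests a relaxation time proportional to $1/\beta$.

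This leads to a concrete question: *over how many chambers is the process spread at time $t$?* A probability vector $p$ is effectively spread over $1/\sum p^2$ points. Accordingly, let us define the collision probability and the **occupied fraction** by
$$\mathcal C_t(x)=\mathbb E_x\sum_{w\in W}\mathbb P_x(\rho_t=w\mid Y_t)^2,\qquad q_t(x)=\frac1{|W|\,\mathcal C_t(x)}.\tag{1}$$
Then $1/|W|\le q_t\le1$. The number $1/q_t-1$ is the $\chi^2$-divergence of the law of $X_t$ from its $W$-symmetrization. It measures the relaxation of the jumps whether or not the radial part is near its steady state.

### 1.2 The jumps of Dunkl processes

The pathwise structure of the jumps was described by Gallardo and Yor [11] and by Chybiryakov [9]. Andraus and Miyashita [3] computed, at fixed rank, the first correction to the uniform distribution of the chamber. Andraus [2] found a transition of the total jump rate at $\beta=1$, studied relaxation exponents, and related the frozen jumps to the Polychronakos–Frahm spin chain.

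For large $N$, Voit and Woerner [24] obtained the limiting empirical measures, which do not see permutations of the particles. Wang [25] recently connected one tagged particle of the frozen type $A$ process with Biane's classical version of free Brownian motion [6]. The cutoff theorem of Boursier, Chafaï and Labbé [8] concerns the Dyson dynamics without jumps. To the author's knowledge, the quantity (1), which involves all the labels at once, has not been computed before.

### 1.3 Main results

Three theorems are proved.

- For types $A_{N-1}$ and $B_N$, with $N\to\infty$, $\beta N\to\infty$ and $0\le\nu=O(N)$, the occupied fraction is given by an explicit product, uniformly over all times and starting points (Theorem 1).
- In type $A$, when that product has a positive limit, the conditioning in (1) can be removed and the total variation distance of $\rho_t$ from uniform is computed (Theorem 2).
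- For every root system and every $x$ off the walls, $\mathcal C_t(\sqrt\beta x)$ converges as $\beta\to\infty$ to a determinant whose size is the rank (Theorem 3).

Several ideas are borrowed. The random walk on $W$ in Section 3 was used by Jiang, Jing, Liu and Wang [13] to represent the intertwining operator. The type $A$ product was suggested by the factor that distinguishes Sahi's nonsymmetric Cauchy kernel [22] from the symmetric one, although that identity is not used. Section 4 identifies a density from its second moment, as in [12]. The differential system in Section 5 is classical (see [20]), and its coefficients are Gaudin operators [7]. Theorem 3 is analogous to the Hessian formula for norms of Bethe vectors [14].

Section 2 fixes the notation and derives the basic identities. Sections 3, 4 and 5 each state and prove one theorem, and Section 6 lists what remains open.

## 2. Dunkl operators and the occupied fraction

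### 2.1 Root systems and Dunkl processes

The standard facts recalled here can be found in [19]. Let $R$ be a reduced root system spanning a Euclidean space $\mathfrak a$ of dimension $d$, normalized by $|\alpha|^2=2$. Denote its reflections by $\sigma_\alpha$ and its open chamber by $C$. Sums over $\alpha$ run over the positive roots. The multiplicities are $k_\alpha=\beta\kappa(\alpha)/2>0$, and $\gamma=\sum_\alpha\kappa(\alpha)$.

Except in Lemma 1 and Section 5, $R$ is assumed to be irreducible. Schur's lemma then gives
$$\sum_\alpha k_\alpha\,\alpha\alpha^T=gI,\qquad g:=\beta\gamma/d.\tag2$$

In type $A_{N-1}$ one has $\mathfrak a=\{x\in\mathbb R^N:\sum x_i=0\}$ and $k_\alpha=\beta/2$. The center of mass is omitted because it is an independent Brownian motion and does not affect (1). In type $B_N$ the multiplicity is $\beta/2$ on $\mathbf e_i\pm\mathbf e_l$ and $\beta(\nu+1/2)/2$ on $\sqrt2\,\mathbf e_i$. The table lists $g$ and defines a parameter $\theta$.

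| Type | $d$ | $g$ | $\theta$ |
|---|---|---|---|
| $A_{N-1}$ | $N-1$ | $\beta N/2$ | $1$ |
| $B_N$ | $N$ | $\beta(N+\nu-1/2)$ | $(N-1)/(N+\nu-1/2)$ |

Write $(wf)(z)=f(w^{-1}z)$, $\bar f=|W|^{-1}\sum_wwf$ and $\delta_\alpha f=(f-\sigma_\alpha f)/(\alpha\cdot z)$. The Dunkl gradient and Laplacian are
$$Tf=\nabla f+\sum_\alpha k_\alpha\,\alpha\,\delta_\alpha f,\qquad \Delta_kf=T\cdot Tf=\Delta f+2\sum_\alpha k_\alpha\frac{\alpha\cdot\nabla f-\delta_\alpha f}{\alpha\cdot z}.$$
The product rule holds for $T$ when one factor is $W$-invariant.

The Dunkl kernel satisfies $TE(x,\cdot)=xE(x,\cdot)$, $E(wx,wz)=E(x,z)$ and $E(rx,z)=E(x,rz)$. By Rösler's theorem [18], $E(x,\cdot)$ is the Laplace transform of a probability measure on the convex hull of $Wx$.

The Dunkl process has generator $\Delta_k/2$. When it starts at $x$, the law of $X_1$ is $K_x\pi$, where $\pi$ is the steady-state probability measure and
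$$K_x(z)=e^{-|x|^2/2}E(x,z),\qquad \pi(dz)\propto e^{-|z|^2/2}\prod_\alpha|\alpha\cdot z|^{2k_\alpha}\,dz.$$
Brownian scaling gives $q_t(x)=q_1(x/\sqrt t)$. Norms $\|\cdot\|$ without a subscript are taken in $L^2(\pi)$.

### 2.2 Integration by parts

Define
$$L=\sum_\alpha k_\alpha(1-\sigma_\alpha),\qquad \mathcal O=z\cdot\nabla-\Delta_k,$$
$$\Gamma(f_1,f_2)=\nabla f_1\cdot\nabla f_2+\sum_\alpha k_\alpha\,\delta_\alpha f_1\,\delta_\alpha f_2,\qquad \mathcal D(f_1,f_2)=\int\Gamma(f_1,f_2)\,d\pi.$$
The element $L$ is central in the group algebra. In any orthogonal representation it is nonnegative, and its kernel consists of the invariant vectors.

**Lemma 1.** *Let $f,f_1,f_2$ be locally Lipschitz, with gradients of at most exponential growth. Then*
$$\mathbb E_x[(X_t-x)f(X_t)]=t\,\mathbb E_x[Tf(X_t)],\tag3$$
$$\int Tf_1\cdot Tf_2\,d\pi=\mathcal D(f_1,f_2)+\int(Lf_1)f_2\,d\pi.\tag4$$
*If $f_1$ is smooth and each of its derivatives grows at most exponentially, then $\mathcal D(f_1,f_2)=\int(\mathcal Of_1)f_2\,d\pi$.*

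*Proof.* By mollification it suffices to treat smooth functions. The operator $T$ is antisymmetric for the weight $\prod_\alpha|\alpha\cdot z|^{2k_\alpha}$, so its adjoint in $L^2(\pi)$ is $z-T$. Applying the adjoint to $K_x$ gives (3) for $t=1$, and scaling gives the general case.

Since $z\cdot T=z\cdot\nabla+L$, the left side of (4) equals $\int(\mathcal Of_1+Lf_1)f_2\,d\pi$. In particular $\mathcal O$ is symmetric. The remaining claims follow by integrating
$$\mathcal O(f_1f_2)=f_1\mathcal Of_2+f_2\mathcal Of_1-2\Gamma(f_1,f_2).\qquad\square$$

### 2.3 The conditional law of the chamber

For a starting point $x$, set
$$j=\overline{K_x},\qquad \phi=K_x/j,\qquad h=\big(\overline{\phi^2}\big)^{1/2}\ge1,\qquad \mu=\nabla\log j.$$
By Rösler's theorem, $\log j$ is convex, and $\log j$, $\log\phi$ and $\log h$ are Lipschitz. Because $\mathbb P_x(\rho_1=w\mid Y_1=y)=\phi(wy)/|W|$, one has
$$M(x):=\frac1{q_1(x)}=\int\frac{K_x^2}{j}\,d\pi=\int jh^2\,d\pi.$$
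Put also $\mathcal I(x)=\int\Gamma(\phi,\phi)\,j\,d\pi$.

**Lemma 2.** *The following relations hold:*
$$|\mu|\le\frac{|x|\,h}{\sqrt d},\qquad r\frac{d}{dr}M(rx)=2\,\mathcal I(rx).\tag5$$
*In particular, $q_t(x)$ is nondecreasing in $t$.*

*Proof.* Since $j$ is invariant, $\nabla j=Tj=|W|^{-1}\sum_w(wx)K_{wx}$. Hence
$$|\mu|^2=\frac1{|W|}\sum_w(wx\cdot\mu)\,w\phi.$$
The average of $(wx\cdot\mu)^2$ over $w$ is $|x|^2|\mu|^2/d$, so the Cauchy–Schwarz inequality gives the first relation.

Next, $r\partial_rK_{rx}=\mathcal OK_{rx}$, and the symmetrization satisfies the same equation. With $j$ and $\phi$ taken at $rx$, Lemma 1 yields
$$r\frac d{dr}M(rx)=2\mathcal D(j\phi,\phi)-\mathcal D(j,\phi^2).$$
Because $\delta_\alpha j=0$, the terms containing $\nabla j$ cancel and $2\mathcal I(rx)$ remains. $\square$

## 3. Occupied fraction for a large number of particles

### 3.1 Setting

For $a\in\mathbb R^N$ define
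$$F_\theta(a)=\prod_{i=1}^N\frac{(1-a_i^4/\theta)_+}{1+a_i^2},\qquad\text{so that}\qquad F_1(a)=\prod_{i=1}^N(1-a_i^2)_+.$$

**Theorem 1.** *Consider type $A_{N-1}$ or $B_N$, with $\beta=\beta_N>0$ and $\beta N\to\infty$. In type $B$ assume that $0\le\nu=\nu_N=O(N)$. Then*
$$\lim_{N\to\infty}\ \sup_{x\in\mathfrak a,\ t>0}\ \Big|q_t(x)-F_\theta\Big(\frac x{\sqrt{gt}}\Big)\Big|=0.$$

Two remarks explain the meaning of this statement. First, the product depends on $\beta$ and $t$ only through $\beta t$. In type $A$ it lies between $1-|x|^2/(gt)$ and $e^{-|x|^2/(gt)}$. The chambers therefore fill up on the time scale $|x|^2/(\beta N)$, which has the dependence on $\beta$ suggested in [1].

Second, the product is zero exactly when $t\le t_c$, where
$$t_c=\frac{\max_ix_i^2}{g\sqrt\theta}.$$
Suppose that $|x|^2/\max_ix_i^2$ stays bounded. Then the occupied fraction tends to zero for $t\le t_c$ and stays away from zero for $t\ge(1+\varepsilon)t_c$. This is a transition in time, and it occurs at every fixed $\beta>0$. Its location is the familiar threshold for an outlying eigenvalue in a spiked random matrix (compare [5, 15]).

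### 3.2 Setup for the proof of Theorem 1

Write $a=x/\sqrt g$. Let $\omega_s$ be the random walk on $W$ that starts at the identity and jumps from $\omega$ to $\sigma_\alpha\omega$ at rate $k_\alpha/g$. It is an auxiliary process, different from $\rho_t$. Define
$$Z_s=\exp\int_0^s\omega_ua\cdot a\,du\le e^{s|a|^2}.$$

A sequence of triples $(R,k,x)$ will be called *admissible with constant* $\Pi\in[1,\infty)$ if the following conditions hold. The index of the sequence is suppressed.

1. $d\to\infty$, $g\to\infty$, and $|a|$ is bounded.
2. The nonzero eigenvalues of $L$ in the regular representation are at least $cg$, for a fixed $c>0$.
3. $\lim_{S\to\infty}\limsup\big(|\mathbb EZ_S-\Pi|+\mathbb E|Z_{2S}-Z_S|\big)=0$.

**Lemma 3.** *Along an admissible sequence, let $\psi=K_xe^{-V}$, where $V$ is invariant and Lipschitz and $\|\psi\nabla V\|^2=o(g)\|\psi\|^2$. Then*
$$\liminf\frac{\|\bar\psi\|^2}{\|\psi\|^2}\ge\frac1\Pi.$$
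*If in addition $\mathcal D(\psi,\psi)=o(g)\|\psi\|^2$, the ratio converges to $1/\Pi$.*

*Proof.* Add a constant to $V$ so that $\|\psi\|=1$. Consider the functions on $W$
$$\Phi(w)=\int(w\psi)\psi\,d\pi,\qquad\Psi(w)=\mathcal D(w\psi,\psi),\qquad U(w)=wa\cdot a.$$
The product rule gives $T(w\psi)=(wx-\nabla V)\,w\psi$. Inserting this in (4), one obtains
$$\Psi+L\Phi=gU\Phi+\epsilon,\qquad|\epsilon|\le2|x|\,\|\psi\nabla V\|+\|\psi\nabla V\|^2=o(g).$$
The generator of $\omega_s$ is $-L/g$. For fixed $S$, the Feynman–Kac formula therefore gives
$$\mathbb E[Z_{2S}\Phi(\omega_{2S})]-1=\frac1g\int_0^{2S}\mathbb E[Z_s\Psi(\omega_s)]\,ds+o(1).\tag6$$

The main point is that the integrand is nonnegative. It is the value at the identity of $e^{s(U-L/g)}\Psi$. The functions $\Psi$ and $U$ are positive definite on $W$. For $\delta>0$, multiplication by $e^{\delta U}$ preserves positive definiteness, by the Schur product theorem. So does $e^{-\delta L}$: since $L$ is central, it maps a matrix coefficient $\langle wv,v\rangle$ to $\langle we^{-\delta L/2}v,e^{-\delta L/2}v\rangle$. By the Lie product formula, $e^{s(U-L/g)}\Psi$ is positive definite, and hence nonnegative at the identity.

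Under the additional hypothesis, the right side of (6) tends to zero, because $|\Psi|\le\mathcal D(\psi,\psi)$.

It remains to evaluate the left side. Condition 2 gives
$$\big|\mathbb E[\Phi(\omega_{2S})\mid\omega_u,\ u\le S]-\|\bar\psi\|^2\big|\le e^{-cS}.$$
Since $|\Phi|\le1$, it follows that
$$\big|\mathbb E[Z_{2S}\Phi(\omega_{2S})]-\Pi\|\bar\psi\|^2\big|\le\mathbb E|Z_{2S}-Z_S|+e^{-cS}\,\mathbb EZ_S+|\mathbb EZ_S-\Pi|.$$
Both claims follow by taking the limit along the sequence and then letting $S\to\infty$. $\square$

The natural choice $V=\frac12\log j$ gives $\|\psi\|^2=M(x)$ and $\|\bar\psi\|=1$, but the required gradient bound is not known in advance. It is replaced below by two different weights, one for each inequality.

**Lemma 4.** *Along an admissible sequence, $\limsup M(x)\le\Pi$. If moreover $\mathcal I(x)$ is bounded, then $M(x)\to\Pi$.*

*Proof.* Put $\ell^2=g/\sqrt d$ and
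$$2V(z)=\inf_{z'}\big[\log j(z')+\ell|z-z'|\big].$$
The convex invariant function $\log j$ has its minimum at the origin, so $V$ is finite. It is invariant and $(\ell/2)$-Lipschitz, and $2V\le\log j$. By convexity, equality holds wherever $|\mu|\le\ell$. Lemma 3 applies to $\psi=K_xe^{-V}$ and gives
$$M(x)\le\|\psi\|^2\le(\Pi+o(1))\|\bar\psi\|^2.$$

On $\{|\mu|\le\ell\}$ one has $\bar\psi^2=j$. On the complement, (5) gives $1\le|a|^2d^{-1/2}h^2$. Since $h^2\bar\psi^2=\overline{\psi^2}$, it follows that
$$\|\bar\psi\|^2\le1+|a|^2d^{-1/2}\|\psi\|^2.$$
The norms are finite and $d\to\infty$, so these inequalities imply $\limsup\|\psi\|^2\le\Pi$. This proves the first claim.

For the second claim take $V=\frac12\log j+\log h$. Then $\psi=\phi\chi$ with $\chi=\sqrt j/h$, and $\overline{\psi^2}=j$, so $\|\psi\|=1$. Both $|\nabla V|$ and $|\nabla\log\chi|$ are at most $|\mu|/2+|\nabla h|$. Also, $|\nabla h|^2\le\overline{|\nabla\phi|^2}$. By (5) and the first claim,
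$$\int j\Big(\frac{|\mu|}2+|\nabla h|\Big)^2d\pi\le\frac{|x|^2}{2d}M(x)+2\mathcal I(x)=o(g).$$
Furthermore, because $\chi$ is invariant and $\chi^2\le j$,
$$\Gamma(\psi,\psi)\le2j\,\Gamma(\phi,\phi)+2\psi^2|\nabla\log\chi|^2.$$
Both hypotheses of Lemma 3 are thus satisfied, and $\int jh^{-2}d\pi=\|\bar\psi\|^2\to1/\Pi$. The Cauchy–Schwarz inequality gives $M(x)\int jh^{-2}d\pi\ge1$, so $\liminf M(x)\ge\Pi$. $\square$

### 3.3 The reflection walk in types $A$ and $B$

Permuting the coordinates of $x$ does not change $q_t(x)$. Consider sequences such that
$$|a_1|\ge|a_2|\ge\cdots,\qquad a_i\to\hat a_i,\qquad|a|^2\to\varsigma^2+\sum_i\hat a_i^2<\infty,\qquad\theta\to\hat\theta>\hat a_1^4,\tag7$$
with $\varsigma\ge0$.

Choose $n=n_N\to\infty$ so slowly that $n^2/N\to0$ and $\sum_{i\le n}|a_i-\hat a_i|\to0$. Write $a=a'+a''$, where $a'$ retains the first $n$ coordinates. Then
$$|a''|\to\varsigma,\qquad\|a''\|_\infty\le|a|/\sqrt n\to0.$$
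In type $A$, the coordinate sums of $a'$ and $a''$ are $O(\sqrt n)$.

**Lemma 5.** *Under the hypotheses of Theorem 1, a sequence satisfying (7) is admissible with constant*
$$\Pi=e^{\varsigma^2}\prod_i\frac{1+\hat a_i^2}{1-\hat a_i^4/\hat\theta}=\lim\frac1{F_\theta(a)}.\tag8$$

*Proof.* Condition 1 and the second equality in (8) follow directly from the assumptions.

For condition 2, recall that the sum of all transpositions acts on the irreducible representation $\lambda$ of $S_N$ by the content sum $\mathrm{ct}(\lambda)$ [10]. For nontrivial $\lambda$ this is at most $\binom N2-N$, so the gap in type $A$ is $g$.

In type $B$ the irreducible representations are indexed by pairs of partitions $(\lambda,\tau)$. On them, the sum of the sign changes acts by $N-2|\tau|$, and the sum of the other reflections acts by $2\,\mathrm{ct}(\lambda)+2\,\mathrm{ct}(\tau)$ [17]. Hence $L$ acts by
$$\beta(\nu+\tfrac12)|\tau|+\beta\Big[\binom N2-\mathrm{ct}(\lambda)-\mathrm{ct}(\tau)\Big].$$
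If $l=|\tau|\ge1$, this is at least $\beta l(N-l+\frac12)\ge\beta N/2$. If $l=0$ and $\lambda$ is nontrivial, it is at least $\beta N$. Since $g=O(\beta N)$, condition 2 holds.

For condition 3, consider first the contribution of $a''$. By (2), $e^s\omega_su\cdot v$ is a martingale for $u,v\in\mathfrak a$. The jumps of $\omega_su\cdot v$ are $-(\alpha\cdot\omega_{s-}u)(\alpha\cdot v)$. Computing the quadratic variation and using (2) again gives
$$\mathrm{Var}(\omega_su\cdot v)\le2\min\big(\|u\|_\infty^2|v|^2,\ \|v\|_\infty^2|u|^2\big).$$
In type $A$ this bound holds for all $u,v\in\mathbb R^N$, because the components along $(1,\dots,1)$ only add a constant. For $u,v\in\{a',a''\}$ that constant is $O(n/N)$. Therefore
$$\omega_sa\cdot a-\omega_sa'\cdot a'\to\varsigma^2e^{-s}\quad\text{in }L^2,\text{ uniformly in }s.$$

Next consider $a'$. Call a site marked if it belongs to $\{1,\dots,n\}$ or supports one of the vectors $\omega_s\mathbf e_i$ with $i\le n$. Exchanges between two marked sites have total rate $O(n^2/N)$. With probability tending to one, none occurs before time $2S$. On that event,
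$$\omega_sa'\cdot a'=\sum_{i\le n}a_i^2\,\varepsilon_i(s),\qquad s\le2S.$$
Here $\varepsilon_i$ starts at $1$, changes sign at each sign change of site $i$, and becomes $0$ permanently when site $i$ is first exchanged with a site beyond $n$. These chains use disjoint sets of reflections, so they are independent. They change sign at rate $(1-\theta)/2$ and are killed at rate $\theta+o(1)$.

Consequently $(Z_S,Z_{2S})$ converges in law to $(\hat Z_S,\hat Z_{2S})$, where
$$\hat Z_S=\exp\Big[\varsigma^2(1-e^{-S})+\sum_i\hat a_i^2\int_0^S\varepsilon_i(s)\,ds\Big]$$
and the chains now have the limiting rates. These variables are bounded for fixed $S$. It thus suffices to show that $\hat Z_S$ converges in $L^1$ as $S\to\infty$, with limiting mean $\Pi$.

For $0\le u<\hat\theta^{1/2}$, let $m_\pm(u)$ be the mean of $\exp(u\int_0^\infty\varepsilon\,ds)$ for a chain started at $\pm1$. The matrix
$$\mathsf G=\begin{pmatrix}\frac{1+\hat\theta}2-u&-\frac{1-\hat\theta}2\\[2pt]-\frac{1-\hat\theta}2&\frac{1+\hat\theta}2+u\end{pmatrix}$$
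has determinant $\hat\theta-u^2$ and is positive definite. Integrating over the killing time gives $(m_+,m_-)^T=\hat\theta\,\mathsf G^{-1}(1,1)^T$, that is,
$$m_\pm(u)=\frac{1\pm u}{1-u^2/\hat\theta}.$$
Since $\min(1,m_+,m_-)\ge1-u$, the Markov property at time $S$ yields
$$\mathbb E\exp\Big(u\int_0^S\varepsilon\,ds\Big)\le\frac{m_+(u)}{1-u}.$$

Apply this with $u=p\hat a_i^2$, where $p>1$ and $p^2\hat a_1^4<\hat\theta$. The variables $\hat Z_S$ are then bounded in $L^p$, as are their truncations to finitely many $i$. They converge almost surely, because $\sum_i\hat a_i^2\int_0^\infty|\varepsilon_i|\,ds$ has finite mean. Hence they converge in $L^1$, and the limit has mean $e^{\varsigma^2}\prod_im_+(\hat a_i^2)=\Pi$. $\square$

### 3.4 Proof of Theorem 1

By scaling, one may take $t=1$. Suppose first that (7) holds. Lemmas 4 and 5 give $\limsup M(x)\le\Pi$.

Fix $r_0\in(0,1)$. By (5),
$$2\int_{r_0}^1\mathcal I(rx)\,\frac{dr}r\le M(x),$$
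so there are $r_N\in[r_0,1]$ with $\mathcal I(r_Nx)$ bounded. Let $\Pi(r)$ be the constant (8) for the parameters $r\hat a_i$ and $r\varsigma$. Along any subsequence on which $r_N\to r$, Lemmas 2, 4 and 5 give
$$M(x)\ge M(r_Nx)\to\Pi(r)\ge\Pi(r_0).$$
Letting $r_0\uparrow1$ proves that
$$M(x)\to\Pi\quad\text{under (7)}.\tag9$$

Now suppose that $|q_1(x)-F_\theta(a)|\ge\delta>0$ along some sequence with $N\to\infty$. Note that $\theta$ stays in a compact subset of $(0,1]$.

If $F_\theta(a)\ge\delta/2$ infinitely often, then for those $N$ one has $|a|^2\le2/\delta$ and $\max_ia_i^4\le(1-\delta/2)\theta$. After reordering the coordinates, a subsequence satisfies (7). This contradicts (8) and (9).

Otherwise $F_\theta(a)<\delta/2$ eventually. Choose $r_N<1$ with $F_\theta(r_Na)=\delta/2$. The same compactness argument gives $q_1(r_Nx)\to\delta/2$, and $q_1(x)\le q_1(r_Nx)$ by Lemma 2. Thus $q_1(x)$ and $F_\theta(a)$ eventually both lie in $[0,\delta)$, which is again a contradiction. $\square$

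## 4. Limiting profiles for the permutation of the particles

### 4.1 Setting

In this section $R=A_{N-1}$, and $P_t(w)=\mathbb P_x(\rho_t=w)$ is the unconditional law of the permutation. Let $G$ be a standard normal variable. Let $\zeta_1,\zeta_2,\dots$ have the semicircle law $\mathrm{sc}$ on $[-2,2]$, with all these variables independent. For parameters as in (7), so that $|\hat a_1|<1$, define
$$\Lambda=e^{\varsigma G-\varsigma^2/2}\prod_{i\ge1}\frac1{1-\hat a_i\zeta_i+\hat a_i^2}.$$
The $i$th factor is the generating function of the orthonormal polynomials of $\mathrm{sc}$. It has mean $1$ and second moment $1/(1-\hat a_i^2)$. The product therefore converges in $L^2$, and $\mathbb E\Lambda^2=\Pi$.

**Theorem 2.** *Let $N\to\infty$ and $\beta N\to\infty$, and let $a=x/\sqrt{\beta Nt/2}$ satisfy (7) with $\hat\theta=1$. Then*
$$N!\ \mathbb E_x\sum_w\big[\mathbb P_x(\rho_t=w\mid Y_t)-P_t(w)\big]^2\to0.\tag{10}$$
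*For uniformly distributed $w$, the variable $N!P_t(w)$ converges in law to $\Lambda$. Moreover,*
$$N!\sum_wP_t(w)^2\to\frac{e^{\varsigma^2}}{\prod_i(1-\hat a_i^2)},\qquad\frac12\sum_w\Big|P_t(w)-\frac1{N!}\Big|\to\frac12\,\mathbb E|\Lambda-1|.$$

Every sequence with $F_1(a)$ bounded away from zero has, after reordering, a subsequence of this kind. When $\max_i|a_i|\to0$, the total variation limit is the Gaussian profile $\mathrm{erf}(\varsigma/\sqrt8)$.

### 4.2 Setup for the proof of Theorem 2

Take $t=1$ and restore the center of mass, started at zero. Then (3) holds in $\mathbb R^N$. Put $\xi=X_1/\sqrt g$ and $\xi_0=a''\cdot\xi$.

**Lemma 6.** *Start the process at $\sqrt g\,c$, where $c$ is a permutation of $a$ such that $c_i\to\hat c_i$ for each $i\ge1$ and $c\cdot a''\to\hat c_0$. Then $\Xi=(\xi_0,\xi_1,\xi_2,\dots)$ converges, in finite-dimensional distributions, to a sequence of independent variables. The limit of $\xi_0$ is normal with mean $\hat c_0$ and variance $\varsigma^2$. For $i\ge1$, the limit of $\xi_i$ has law $\mathrm{sc}(d\zeta)/(1-\hat c_i\zeta+\hat c_i^2)$.*

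*Proof.* Let $\sigma_{il}$ exchange $\xi_i$ and $\xi_l$. Equation (3) reads
$$\mathbb E[(\xi_i-c_i)f]=\mathbb E\Big[\frac{\partial_if}g+\frac1N\sum_{l\ne i}\frac{f-\sigma_{il}f}{\xi_i-\xi_l}\Big].\tag{11}$$
In particular,
$$\mathbb E\xi_i^2=c_i^2+1+\frac1g-\frac1N.\tag{12}$$

Take $f=e^{\mathrm i\lambda\xi_0}$, multiply (11) by $a_i''$, and sum over $i$. One has
$$\sigma_{il}f=fe^{-\mathrm i\lambda(a_i''-a_l'')(\xi_i-\xi_l)},\qquad\frac1N\sum_{i<l}(a_i''-a_l'')^2\to\varsigma^2.$$
Expand the exponential to first order. By (12), the total error is $O(\lambda^2\|a''\|_\infty)$. This gives
$$\mathbb E[(\xi_0-\hat c_0)f]=\mathrm i\lambda\varsigma^2\,\mathbb Ef+o(1),$$
locally uniformly in $\lambda$. Solving this differential equation for the characteristic function proves the claim about $\xi_0$.

Next fix a non-real $u$, and put $r_i=(\xi_i-u)^{-1}$ and $s=N^{-1}\sum_ir_i$. Applying (11) to $r_if$ gives
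$$\mathbb E\big[\big(1+(u+s-c_i)r_i\big)f\big]=\mathbb E\Big[\frac{\partial_i(r_if)}g+\frac{r_i^2f}N+\frac1N\sum_{l\ne i}r_l\,\frac{f-\sigma_{il}f}{\xi_i-\xi_l}\Big].\tag{13}$$

Let $f$ be the complex conjugate of $1+us+s^2$, which is symmetric, and average (13) over $i$. Since $N^{-1}\sum_i|c_i|\to0$, one obtains $\mathbb E|1+us+s^2|^2\to0$. The two roots of this quadratic lie in opposite half-planes. Hence $s$ converges in probability to the Stieltjes transform $s_0(u)$ of $\mathrm{sc}$.

Now fix $i$ and take $f=e^{\mathrm i\lambda\xi_0}f_0(\xi_1,\dots,\xi_{i-1})$, with $f_0$ bounded and Lipschitz. The divided differences in (13) are bounded for $l<i$, zero for $i<l\le n$, and $O(|a_l|)$ for $l>n$. The right side therefore tends to zero. Using $u+s_0=-1/s_0$, one finds
$$\mathbb E[r_if]=\frac{s_0}{1+\hat c_is_0}\,\mathbb Ef+o(1).$$

As $|s_0|\le1$ and $|\hat c_i|<1$, the fraction has no pole. Stieltjes inversion identifies it as the transform of $\mathrm{sc}(d\zeta)/(1-\hat c_i\zeta+\hat c_i^2)$. The variables are tight by (12), and the resolvents span a dense subspace of $C_0(\mathbb R)$. In every subsequential limit, therefore, $\xi_i$ has the stated law and is independent of $(\xi_0,\dots,\xi_{i-1})$. $\square$

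### 4.3 Proof of Theorem 2

Let $\bar{\mathbb P}$ be the symmetrized law of $X_1$, so that the true law is $\phi\,\bar{\mathbb P}$. The law $\bar{\mathbb P}$ is obtained by taking $c$ uniformly among the permutations of $a$. Then
$$\mathbb Ec_i^2=|a|^2/N,\qquad\mathbb E(c\cdot a'')^2\le|a|^4/(N-1).$$
By Lemma 6, applied conditionally on $c$, the sequence $\Xi$ converges under $\bar{\mathbb P}$ to $\hat\Xi=(\varsigma G,\zeta_1,\zeta_2,\dots)$.

Under the true law, $c=a$ and $\hat c_0=\varsigma^2$. The limit of $\Xi$ then has density $\Lambda$ with respect to the law of $\hat\Xi$.

Let $f$ be a bounded Lipschitz function of finitely many coordinates. By (9) and $\mathbb E\Lambda^2=\Pi$,
$$\bar{\mathbb E}[\phi-f(\Xi)]^2=M(x)-2\,\mathbb E_xf(\Xi)+\bar{\mathbb E}f(\Xi)^2\ \longrightarrow\ \mathbb E[\Lambda-f(\hat\Xi)]^2.\tag{14}$$
The limit can be made arbitrarily small. Hence $\phi$ converges in law to $\Lambda$ under $\bar{\mathbb P}$.

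It remains to remove the dependence on the radial part. Under $\bar{\mathbb P}$ one has $\xi=\rho\eta$, where $\rho$ is uniform and independent of the ordered vector $\eta$. By the proof of Lemma 6, the empirical measure of $\eta$ converges weakly to $\mathrm{sc}$ in probability. Its second moment is therefore at least $1-o(1)$ in probability. By (12) the mean of that moment tends to $1$, so the moment itself tends to $1$.

The empirical measure thus converges in the quadratic Wasserstein distance. If $\eta^0$ is the symmetric vector of semicircle quantiles and $v=\eta-\eta^0$, then $|v|^2/N\to0$ in probability. Averaging over $\rho$ gives
$$\mathbb E_\rho(\rho v)_i^2=\frac{|v|^2}N,\qquad\mathbb E_\rho(a''\cdot\rho v)^2\le\frac{|a|^2|v|^2}{N-1}+\frac{(\sum_ia_i'')^2(\sum_iv_i)^2}{N^2}.$$
Both tend to zero in probability, because $\sum_ia_i''=O(\sqrt n)$ and $\sum_iv_i$ is a centered normal variable of variance $N/g$.

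So $f(\Xi)$ differs from a function of $\rho$ by $o(1)$ in $L^2(\bar{\mathbb P})$. The best approximation of $\phi$ by a function of $\rho$ is $\bar{\mathbb E}[\phi\mid\rho]=N!P_1(\rho)$. Equation (14) now gives
$$\bar{\mathbb E}[\phi-N!P_1(\rho)]^2\to0,$$
which is (10). The other claims follow from this, from (9), and from the uniform integrability that the bound on $M(x)$ provides. $\square$

## 5. Collision probability in the freezing regime

### 5.1 Setting

Now $R$ is any reduced root system, $\kappa>0$ is fixed, and the process starts at $\sqrt\beta x$ with $x\in C$. Put $c_\alpha=\kappa(\alpha)/2$ and, for $y\in C$,
$$b(y)=\sum_\alpha c_\alpha\frac\alpha{\alpha\cdot y},\qquad B(y)=\nabla b(y)=-\sum_\alpha c_\alpha\frac{\alpha\alpha^T}{(\alpha\cdot y)^2}.$$
Let $y_t$ solve $\dot y=b(y)$ with $y_0=x$. It stays in $C$ for all times, because $|y_t|^2=|x|^2+\gamma t$ and $\sum_\alpha c_\alpha\log(\alpha\cdot y_t)$ increases.

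Define the $d\times d$ matrix $\Sigma_t$ by
$$\dot\Sigma_t=I+B(y_t)\Sigma_t+\Sigma_tB(y_t),\qquad\Sigma_0=0.\tag{15}$$
This is the covariance of the radial motion linearized about $\sqrt\beta y_t$. For the classical root systems it appears in the central limit theorem of [23].

For functions on $W$, write $(\tau_\alpha f)(w)=f(w\sigma_\alpha)$. The law $p_t$ of the frozen jumps is defined by
$$\dot p_t=-H(y_t)p_t,\qquad p_0=\delta_{\mathrm{id}},\qquad H(y)=\sum_\alpha c_\alpha\frac{1-\tau_\alpha}{(\alpha\cdot y)^2}.\tag{16}$$

**Theorem 3.** *For every $x\in C$ and $t>0$, the law of $\rho_t$ converges to $p_t$ as $\beta\to\infty$, and*
$$\lim_{\beta\to\infty}\mathcal C_t(\sqrt\beta x)=\sum_{w\in W}p_t(w)^2=\det\frac{\Sigma_t}t.$$

Thus the collision probability of a time-dependent chain on $|W|$ states is determined by a linear equation for $d\times d$ matrices.

### 5.2 Setup for the proof of Theorem 3

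For $y\in C$ and $t>0$, define a vector $D=D(y,t)$ of symmetric operators on $\mathbb R^W$ by
$$(Df)(w)=\frac{w^{-1}x}t\,f(w)-\sum_\alpha c_\alpha\frac\alpha{\alpha\cdot y}\,[(1-\tau_\alpha)f](w).$$
The matrix $y\cdot D$ is irreducible and has nonnegative off-diagonal entries. Let $v(y,t)$ be its Perron eigenvector, normalized to have sum one. It depends smoothly on $(y,t)$.

**Lemma 7.** *As $\beta\to\infty$, the conditional law of $\rho_t$ given $Y_t=\sqrt\beta y$ converges to $v(y,t)$, locally uniformly in $y\in C$. There is a smooth vector field $m(y,t)$ with $Dv=mv$, and*
$$|m|^2+2b\cdot m=|x|^2/t^2.\tag{17}$$

*Proof.* The conditional law is proportional to the positive vector
$$f_y(w)=E(\sqrt\beta x/t,\sqrt\beta\,wy).$$
The eigenvalue equation of the Dunkl kernel reads $\nabla_yf_y=\beta Df_y$. Hence, locally uniformly in $y$ and $u$,
$$f_{y+u/\beta}=\big(e^{u\cdot D}+o(1)\big)f_y.\tag{18}$$
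In particular, $f_y=(e^{Sy\cdot D}+o(1))f_{y-Sy/\beta}$ for fixed $S$. As $S\to\infty$, the direction of $e^{Sy\cdot D}f$ tends to that of $v$, uniformly over probability vectors $f$. This proves the first claim.

Passing to the limit in (18) now shows that $e^{u\cdot D}v$ is a multiple of $v$ for every $u$. Thus $Dv=mv$.

Summing this equation over $w$ gives $m=\sum_wv(w)\,w^{-1}x/t$. Take instead its scalar product with $w^{-1}x/t$ and then sum over $w$. Replacing $w$ by $w\sigma_\alpha$ reverses the sign of $\alpha\cdot w^{-1}x$, so the result is $|x|^2/t^2-2b\cdot m=|m|^2$. $\square$

**Lemma 8.** *The law of $X_t/\sqrt\beta$ converges to $\sum_wp_t(w)\delta_{wy_t}$. Moreover,*
$$p_t=v(y_t,t),\qquad m(y_t,t)=\frac{y_t}t-2b(y_t).\tag{19}$$

*Proof.* The generator of $X/\sqrt\beta$ is $\Delta/(2\beta)+\mathcal G$, where
$$\mathcal Gf=\sum_\alpha c_\alpha\frac{\alpha\cdot\nabla f-\delta_\alpha f}{\alpha\cdot z}.$$
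Both terms lower the degree of polynomials, and on polynomials the semigroup is given by the finite exponential series. Hence $\mathbb Ef(X_t/\sqrt\beta)\to e^{t\mathcal G}f(x)$ for every polynomial $f$.

By (16), the derivative of $\sum_wp_t(w)f(wy_t)$ is $\sum_wp_t(w)\,\mathcal Gf(wy_t)$. Induction on the degree shows that the former sum equals $e^{t\mathcal G}f(x)$. The limiting measure has finite support, so convergence of moments gives the first claim.

Rescale (3) and let $\beta\to\infty$, using a polynomial that equals $1$ at $wy_t$ and $0$ on the rest of the orbit. After multiplication by $w^{-1}$, this gives
$$(y_t-w^{-1}x)\,p_t(w)=t\sum_\alpha c_\alpha\frac\alpha{\alpha\cdot y_t}\big[p_t(w)+p_t(w\sigma_\alpha)\big].$$
Equivalently, $Dp_t=(y_t/t-2b(y_t))p_t$. A nonnegative eigenvector of $y_t\cdot D$ is a multiple of its Perron vector, and (19) follows. $\square$

### 5.3 Proof of Theorem 3

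Lemmas 7 and 8 give the convergence of the law of $\rho_t$ and the first equality. For the second equality, the logarithmic derivatives of both sides will be compared.

Differentiate $Dv=mv$ in $y$ and pair the result with $v$. Because the components of $D$ are symmetric,
$$Q:=\nabla m=\sum_\alpha c_\alpha\frac{\alpha\alpha^T}{(\alpha\cdot y)^2}\,\frac{\langle(1-\tau_\alpha)v,v\rangle}{\langle v,v\rangle}.$$
Thus $Q$ is symmetric and $0\le Q\le-2B$. Since $|\alpha|^2=2$, equations (16) and (19) give
$$\frac d{dt}\log\sum_wp_t(w)^2=-\operatorname{tr}Q(y_t,t).\tag{20}$$

Define
$$\Theta(y,t)=\frac yt-2b-m,\qquad \Omega=\nabla\Theta=\frac It-2B-Q\ \ge\ \frac It.$$
By (19), $\Theta$ vanishes along the curve $(y_t,t)$. Using (17) and $y\cdot b=\gamma/2$, one finds
$$\frac12|\Theta|^2+b\cdot\Theta=\frac{|x|^2+|y|^2}{2t^2}-\frac\gamma{2t}-\frac{y\cdot m}t.\tag{21}$$

The scaling relation $D(y,t)=t^{-1}D(y/t,1)$ implies $\partial_tm=-(m+Qy)/t$. The gradient of the right side of (21) is therefore $-\partial_t\Theta$, and so
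$$\partial_t\Theta=-(\Omega+B)\Theta-\Omega b.$$
Differentiate this in $y$ and restrict it to the curve, where $\Theta=0$. The matrix $\Omega_t=\Omega(y_t,t)$ satisfies
$$\dot\Omega_t=-\Omega_t^2-B\Omega_t-\Omega_tB.$$

Hence $\Omega_t^{-1}$ solves the differential equation in (15). It tends to zero as $t\downarrow0$, because $\Omega_t\ge I/t$. It follows that $\Omega_t^{-1}=\Sigma_t$, and
$$\frac d{dt}\log\det\frac{\Sigma_t}t=\operatorname{tr}\Big(\Omega_t+2B-\frac It\Big)=-\operatorname{tr}Q(y_t,t).$$
This agrees with (20). Both $\sum_wp_t(w)^2$ and $\det(\Sigma_t/t)$ tend to $1$ as $t\downarrow0$, so they are equal. $\square$

### 5.4 Starting from the peak set

Let $\mathbf s\in C$ be the point of the peak set [1], that is, the solution of $\mathbf s=2b(\mathbf s)$. Take $x=\sqrt{t_0}\,\mathbf s$. Then $y_t=\sqrt{t_0+t}\,\mathbf s$, and (15) is diagonal in an eigenbasis of the Hessian $I-2B(\mathbf s)$. If $\lambda_1,\dots,\lambda_d$ are its eigenvalues, Theorem 3 becomes
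$$\sum_wp_t(w)^2=\prod_{i=1}^d\frac{1-r^{\lambda_i}}{\lambda_i(1-r)},\qquad r=\frac{t_0}{t_0+t}.$$

In type $A_{N-1}$ the eigenvalues are $2,\dots,N$ [4]. The freezing limit of $1/q_t$ is then $\prod_{i=2}^N(1-r^i)/(1-r)$. This is the known partition function of the Polychronakos–Frahm chain with all spins distinct [16]. Theorem 3 extends it to starting points for which the jump rates are not a multiple of fixed rates.

In this example $|a|^2=(N-1)t_0/t$. If $|a|^2\to\varsigma^2$ as $N\to\infty$, the product tends to $e^{\varsigma^2}$, in agreement with Theorem 1.

## 6. Summary and future prospects

The occupied fraction of the Weyl chambers was computed in two regimes. For types $A$ and $B$ in large rank, with $\beta N\to\infty$ and $0\le\nu=O(N)$, it is asymptotically a product over the particles that vanishes up to a critical time. At fixed rank and in the freezing limit from a point $\sqrt\beta x$ off the walls, it is determined by the covariance of the radial motion.

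Several questions are not settled here. Theorem 2 covers only type $A$ after the critical time. The vanishing of $q_t$ for $t\le t_c$ does not imply that the total variation distance tends to one, and the profile at those times remains to be found. No rate of convergence has been obtained in Theorem 1, so the width of the critical window is also open. Finally, at times of order $|x|^2/(\beta N^2)$ the occupied fraction should be exponentially small in $N$ when the starting point is spread out. The determinant of Theorem 3 offers a way to compute the exponent.
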